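# Bounding Probability of Small Deviation for Random Vectors: The Fourth Moment Approach in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Zhang found the tight upper bound on Prob{X ≥ a} for a real random variable with known first, second and fourth moments, when a = 0, or when E[X] = 0 and a ≥ 0. We extend their theorems to random vectors, with any mean and any threshold. Given the mean and the (positive) variance of a projection of X, together with E[‖X‖²] and an upper bound on E[‖X‖⁴] exceeding (E[‖X‖²])², we determine the largest possible probability that the projection is at least a. This yields the tight bound for a half-space when the mean, a nonsingular covariance matrix and a bound on Mardia's kurtosis are given. For arbitrary first and second moments and a bound on E[‖X‖⁴], we show that the tight upper bound for a finite union of closed half-spaces, balls and exteriors of balls is the value of a small semidefinite program. The same problem for a cube is NP-hard. We give applications to chance constraints and to the signs of vectors in a subspace.

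**Keywords:** small deviation, fourth moment, multivariate Chebyshev inequality, Mardia's kurtosis.

**MSC subject classification:** 60E15, 90C22, 90C34.

## 1 Introduction

Let X be a random vector in ℝᵈ and let e be a unit vector. We look for the best upper bound on

$$\text{Prob}\{e^TX\ge a\}\tag{1.1}$$

that follows from a few moments of X. Two moments give no information when a is the mean of eᵀX. For d = 1, He, Zhang and Zhang [4] showed that the fourth moment removes this defect, and they computed tight bounds.

In higher dimension, tight probability bounds from all moments up to order four are NP-hard to compute in general [1]. We keep a single fourth moment, E[‖X‖⁴]. It is easy to compute and serves all directions at once, and we show that the resulting problem can be solved exactly.

### 1.1 Our results

Put ξ = eᵀX, and suppose that

$$\mathsf E[\xi]=M_1,\qquad \mathsf E[\xi^2]=M_2,\qquad \mathsf E[\|X\|^2]=T,\qquad \mathsf E[\|X\|^4]\le M_4,\tag{1.2}$$

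where M₁² < M₂ ≤ T and T² < M₄. Our main result, Theorem 2.7, gives the tight bound on (1.1) for every real a. The bound is elementary in three ranges of a. In the fourth range, that of small deviations, it is the minimum of an explicit function of two variables.

Theorem 2.8 of [4] is the case T = M₂, a = 0, and Theorem 2.11 of [4] is the case T = M₂, M₁ = 0, a ≥ 0. Each of those theorems has two separate formulas for small deviations. These correspond to two components of one algebraic curve, (2.8) below, whose equation factors when T = M₂.

The theorem has an affine invariant form. Let X have mean μ and covariance Σ ≻ 0. Its *Mardia kurtosis* [7] is E[((X − μ)ᵀΣ⁻¹(X − μ))²], which is at least d². If this kurtosis is at most β and d ≥ 2, we prove that

$$\text{Prob}\{w^TX\ge w^T\mu\}\le 1-q_d(\beta)\qquad\text{for all } w\ne0.\tag{1.3}$$

The function q_d is given parametrically in Corollary 2.9. It satisfies q_d(d²) = 1/(2d), and βq_d(β) → 2√3 − 3 as β → ∞. The bound is attained for all μ, Σ, w and β. For every β it is strictly stronger than the bound obtained by applying [4] to wᵀX, even with the best estimate of the kurtosis of wᵀX that the data allow.

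In Section 3 we prescribe an arbitrary mean vector and second moment matrix, along with a bound on E[‖X‖⁴]. The event may be any union of N closed half-spaces, balls and exteriors of balls. Theorem 3.2 expresses the tight bound as a semidefinite program (SDP) in N + 1 matrices of order d + 2. Proposition 3.3 shows that the problem is NP-hard for intersections of half-spaces. Section 4 contains two applications.

### 1.2 Related Literature

The scalar inequality at the mean goes back to He, Luo, Nie and Zhang [3]. Its sharp form appears in [4] and in Veraar [13]. Li, Han, Jiang and Gao [5] recently studied the centered scalar problem under a kurtosis bound. They also obtain directional tail bounds for vectors, under a hypothesis that controls the kurtosis of every projection. The application of [4] to Feige's problem has since been superseded by the sharp results of Fu et al. [2], Nie and Wei [9], and Ling [6]. Our subject is the moment theorem itself.

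For vectors with known mean and covariance, Marshall and Olkin [8] found the tight upper bound for a convex set. Vandenberghe, Boyd and Comanor [12] gave an exact SDP for the smallest probability of a set defined by strict quadratic inequalities. Both results use two moments only. Bertsimas and Popescu [1] survey the general problem and its complexity.

We borrow the following ideas. The primal-dual method and the quartic G in Section 2 are those of [4]. What we add is a correction to G that accounts for the directions orthogonal to e, and the distributions that match it. In Section 3, the SDP has one moment matrix for each piece of the event, as in [12]. Its exactness rests on the rank-one decomposition of Sturm and Zhang [11], applied after lifting ℝᵈ to a paraboloid.

## 2 The Moment Problem for a Half-Space: Duality Approach

Writing Y for ‖X‖², we arrive at a problem about a pair of real random variables:

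$$\begin{array}{rl}Z_P=\max&\text{Prob}\{\xi\ge a\}\\ \text{s.t.}&\mathsf E[\xi]=M_1,\quad \mathsf E[\xi^2]=M_2,\\ &\mathsf E[Y]=T,\quad \mathsf E[Y^2]\le M_4,\quad Y\ge\xi^2.\end{array}\tag{2.1}$$

We use the notation

$$\sigma^2=M_2-M_1^2>0,\qquad D=T-M_2\ge0,\qquad V=M_4-T^2>0.$$

If d = 1, then necessarily D = 0. Nothing is lost in passing from X to (ξ, Y).

**Lemma 2.1.** *Every feasible pair of (2.1) has the distribution of (eᵀX, ‖X‖²) for some X satisfying (1.2). One may also require E[X] = M₁e and E[XXᵀ] = M₂eeᵀ + S, for any given S ⪰ 0 with Se = 0 and tr S = D.*

*Proof.* If D = 0, then Y = ξ² and we take X = ξe. Otherwise let θ be independent of (ξ, Y) and equal to a unit eigenvector of S, chosen with probability proportional to its eigenvalue and multiplied by a fair sign. Then θ ⊥ e, E[θ] = 0 and E[θθᵀ] = S/D. Take $X=\xi e+\sqrt{Y-\xi^2}\,\theta$. □

The dual of (2.1) asks for a linear combination of 1, x, x², y, y² that majorizes $\mathbf 1_{\{x\ge a\}}$ on the region y ≥ x², with a nonnegative coefficient of y². We begin by constructing such functions.

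Call a pair (u, v) *admissible* if

$$|a|\le v\le u\qquad\text{and}\qquad 2u(u-v)\le(v+a)^2.$$

For an admissible pair put

$$h=\sqrt{(v+a)^2-2u(u-v)},\qquad c=a^2+(v-a)h,$$
$$K=u^2-uv+v^2,\qquad \Delta=(u+v)^3(u-v).$$

Since 0 ≤ h ≤ v + a, we have a² ≤ c ≤ v² ≤ K.

**Lemma 2.2.** *For an admissible pair (u, v), the function*

$$g(x,y)=y^2-2c(y-x^2)-2Kx^2+4uv(u-v)x+u^2(u^2+2uv-2v^2)$$

*satisfies $g(x,y)\ge\Delta\cdot\mathbf 1_{\{x\ge a\}}$ whenever y ≥ x². Moreover,*

$$g(-u,u^2)=0,\qquad g(a,c)=g(v,v^2)=\Delta.\tag{2.2}$$

*Proof.* Let G(x) = g(x, x²). Expanding gives

$$G(x)=(x+u)^2\big((x-u)^2+2v(u-v)\big)=\Delta+(x-v)^2\big((x+v)^2-2u(u-v)\big)\tag{2.3}$$

and

$$g(x,y)=G(x)+(y-c)^2-(x^2-c)^2.$$

By (2.3), G(a) = Δ + (v − a)²h² = Δ + (c − a²)², and (2.2) follows. Also by (2.3), G ≥ 0 on ℝ and G ≥ Δ on [a, ∞).

Let H(x) be the minimum of g(x, y) over y ≥ x². If x² ≥ c, then H(x) = G(x), and the claim holds at x.

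On [−√c, √c] we have H(x) = g(x, c). This is a concave quadratic, because its coefficient of x² is 2(c − K) ≤ 0. It is nonnegative at ±√c, and hence on the whole interval. The point a lies in this interval, H(a) = Δ, and H(√c) ≥ Δ. Hence H ≥ Δ on [a, √c]. □

Taking expectations gives our first inequality.

**Theorem 2.3.** *Under (1.2), every admissible pair with u > v satisfies*

$$\text{Prob}\{e^TX\ge a\}\le P(u,v):=\frac{M_4-2cD-2KM_2+4uv(u-v)M_1+u^2(u^2+2uv-2v^2)}{(u+v)^3(u-v)}.\tag{2.4}$$

For a = 0 and u = (1 + √3)v/2 we have c = 0, and (2.4) becomes Theorem 2.3 of [4]. The term −2cD is the contribution of the other coordinates.

We turn to tightness. Let α = √V/σ, and define

$$b_\pm=\frac{\alpha+\sqrt{\alpha^2\mp4\alpha M_1+4T}}2,\qquad a_-=M_1-\frac{\sigma^2}{b_+-M_1},\qquad a_+=M_1+\frac{\sigma^2}{b_-+M_1}.\tag{2.5}$$

Thus $b_\pm$ is the larger root of x² − T = α(x ∓ M₁). Since |M₁| < √T, the number √T lies strictly between the two roots of each equation. Together with σ² ≤ T − M₁², this gives

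$$-\sqrt T<a_-<M_1<a_+<\sqrt T<b_\pm.$$

These numbers describe the feasible two-point distributions.

**Lemma 2.4.** *Let ξ take exactly two values x₁ < x₂, with E[ξ] = M₁ and E[ξ²] = M₂. There is a Y such that (ξ, Y) is feasible for (2.1) if and only if a₊ ≤ x₂ ≤ b₊, or equivalently −b₋ ≤ x₁ ≤ a₋.*

*Proof.* We have (M₁ − x₁)(x₂ − M₁) = σ². So each of the two conditions says that x₁ ≥ −b₋ and x₂ ≤ b₊. If both x₁² and x₂² are at most T, then these inequalities hold and Y = T is feasible.

Otherwise exactly one atom x has x² > T, because M₂ ≤ T. It is either x₂ > √T or x₁ < −√T. Its probability π satisfies π/(1 − π) = σ²/(x − M₁)². By conditioning on ξ, any Y ≥ ξ² with mean T satisfies

$$\text{Var}(Y)\ge\frac{\pi}{1-\pi}(x^2-T)^2=\frac{\sigma^2(x^2-T)^2}{(x-M_1)^2}.$$

Equality holds if Y = x² on {ξ = x} and Y = (T − πx²)/(1 − π) elsewhere. This choice satisfies Y ≥ ξ², because T ≥ M₂. Hence a feasible Y exists if and only if x² − T ≤ α|x − M₁|. This means x₂ ≤ b₊ if x = x₂, and x₁ ≥ −b₋ if x = x₁. □

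**Lemma 2.5.** *If a ≥ b₊, then Z_P = V/(V + (a² − T)²).*

*Proof.* Call this number π. Since ξ ≥ a implies Y ≥ a² > T, Cantelli's inequality for Y gives Z_P ≤ π.

For the converse, let

$$m=\frac{M_1-\pi a}{1-\pi},\qquad s=\frac{M_2-\pi a^2}{1-\pi},\qquad y_0=\frac{T-\pi a^2}{1-\pi}\ge s.$$

Because a ≥ b₊,

$$(1-\pi)(s-m^2)=\sigma^2-\frac{V(a-M_1)^2}{(a^2-T)^2}\ge0.$$

With probability π, let (ξ, Y) = (a, a²). Otherwise let Y = y₀ and ξ = ±√s, with the sign chosen so that the conditional mean is m. This pair is feasible, with Var(Y) = V. □

The remaining range is that of small deviations.

**Lemma 2.6.** *If a₋ < a < a₊, then there are an admissible pair with u > v and a feasible solution of (2.1) with Prob{ξ ≥ a} = P(u, v).*

*Proof.* It suffices to find an admissible pair and a feasible distribution on the three points

$$(-u,u^2),\qquad(a,c),\qquad(v,v^2)\tag{2.6}$$

with E[Y²] = M₄. Indeed, u = v would give c = v² and make Y constant, contrary to M₄ > T². So u > v ≥ |a|, and (2.2) gives Prob{ξ ≥ a} = E[g(ξ, Y)]/Δ = P(u, v).

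Suppose first that D > 0. For an admissible pair with v > |a|, there are unique weights on the points (2.6) that sum to one and give ξ the moments M₁ and M₂. In the order of (2.6), they are

$$q=\frac{\sigma^2+(a-M_1)(v-M_1)}{(u+a)(u+v)},\qquad r=\frac{L}{(u+a)(v-a)},\qquad p=\frac{\sigma^2-(a-M_1)(u+M_1)}{(u+v)(v-a)},\tag{2.7}$$

where L = (u + M₁)(v − M₁) − σ². With these weights,

$$\mathsf E[Y]-M_2=r(c-a^2)=\frac{Lh}{u+a}=:F(u,v).$$

So E[Y] = T if and only if

$$\big((u+M_1)(v-M_1)-\sigma^2\big)\sqrt{(v+a)^2-2u(u-v)}=D(u+a).\tag{2.8}$$

Let Γ be the set of admissible pairs such that v > |a|, the weights p, q, r are positive, F = D, and E[Y²] ≤ M₄.

*The set Γ is nonempty.* Take u = v = √T. Then L = D, h = u + a and c = T. Hence F = D, r > 0 and E[Y²] = T². The weights p and q are positive because a₋ < a < a₊ and $\sqrt T<b_\pm$.

*The set Γ is bounded.* Admissibility gives 2u(u − v) ≤ 4v², so u ≤ 2v. On Γ,

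$$\sigma^2\le \mathsf E[(\xi-a)^2]\le4(qu^2+pv^2)\le\frac{4(qu^4+pv^4)}{v^2}\le\frac{4M_4}{v^2}.\tag{2.9}$$

*The set Γ is closed.* Take a convergent sequence in Γ, and pass to a subsequence along which the weights converge. The limiting distribution is feasible and satisfies r(v − a)h = D > 0. Thus r > 0, v > a and v + a ≥ h > 0, so (2.7) holds in the limit. If p or q were zero, ξ would take exactly two values, one of them being a ∈ (a₋, a₊). Lemma 2.4 excludes this. Hence the limit belongs to Γ.

Now choose (u, v) ∈ Γ with u − v as large as possible. Let ∂ denote ∂/∂u + ∂/∂v, the derivative along which u − v stays fixed. Then

$$\partial h=\frac{(v+a)-(u-v)}h>0,\qquad \partial\Big(\frac L{u+a}\Big)=\frac{u+v-r(v-a)}{u+a}>0.$$

The first inequality holds because (v + a)² > 2u(u − v) ≥ (u − v)². The second holds because r < 1. Both factors of F are positive, so ∂F > 0.

By the implicit function theorem, the equation F = D has nearby solutions with a larger value of u − v. If E[Y²] < M₄, these solutions would belong to Γ, contradicting our choice. Hence E[Y²] = M₄.

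Finally, suppose that D = 0. Replace T by T + ε and keep M₁, M₂, M₄. For small ε > 0 we still have V > 0 and a₋ < a < a₊, so the construction above applies. The bound (2.9) is uniform in ε. Let ε → 0 along a subsequence on which the pairs and the weights converge. The limit is an admissible pair satisfying (2.8), together with a feasible distribution on (2.6) for which E[Y²] = M₄. □

We can now state the main theorem.

**Theorem 2.7.** *Let X be a random vector in ℝᵈ satisfying (1.2), where M₁² < M₂ ≤ T and T² < M₄. With $a_\pm$ and b₊ as in (2.5), and P(u, v) as in (2.4),*

$$\text{Prob}\{e^TX\ge a\}\le\begin{cases}1,&\text{if }a\le a_-;\\[1mm] \min\{P(u,v):(u,v)\text{ admissible},\ u>v\},&\text{if }a_-<a<a_+;\\[1mm] \dfrac{\sigma^2}{\sigma^2+(a-M_1)^2},&\text{if }a_+\le a\le b_+;\\[3mm] \dfrac{M_4-T^2}{M_4-2Ta^2+a^4},&\text{if }a\ge b_+.\end{cases}\tag{2.10}$$

*The bound is attained for all such data if d ≥ 2, and for all such data with T = M₂ if d = 1.*

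*Proof.* By Lemma 2.1 it suffices to solve (2.1). In the first case, Lemma 2.4 provides a feasible ξ with values a₋ and b₊. The second case follows from Theorem 2.3 and Lemma 2.6. The third bound is Cantelli's inequality, and Lemma 2.4 with x₂ = a shows that it is attained. The fourth case is Lemma 2.5. □

The supremum is unchanged if we require E[‖X‖⁴] = M₄, as in [4]. To see this, mix an optimal pair with a pair (ξ′, ξ′² + D), where ξ′ has moments M₁, M₂ and takes two values, one of them very large. The weight needed to raise E[Y²] to M₄ tends to zero.

When D = 0, equation (2.8) says that L = 0 or h = 0. These are the two-point and the three-point cases of small deviation in [4]. When D > 0, neither factor vanishes, and a single family of three-point solutions replaces both cases.

We next specialize to Mardia's kurtosis. For β > d², let B_d(a, β) be the right side of (2.10) with M₁ = 0, M₂ = 1, T = d and M₄ = β. For these data,

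$$b_\pm=b:=\frac{\sqrt{\beta-d^2}+\sqrt{\beta-d^2+4d}}2,\qquad a_\pm=\pm\frac1b.$$

**Corollary 2.8.** *Let X have mean μ, covariance Σ ≻ 0 and Mardia kurtosis at most β, where β > d². For every w ≠ 0 and every real a,*

$$\text{Prob}\big\{w^T(X-\mu)\ge a\sqrt{w^T\Sigma w}\big\}\le B_d(a,\beta),$$

*and the bound is attained for all μ, Σ, w, a and β.*

*The same bound holds for Prob{X ∈ C} if C is a closed convex set at Mahalanobis distance a > 0 from μ. If a ≥ √d, it is attained for every such C.*

*Proof.* An affine change of variables gives μ = 0 and Σ = I. Apply Theorem 2.7, using S = I − eeᵀ in Lemma 2.1.

If ae is the point of C nearest to the origin, then C lies in the half-space eᵀx ≥ a. For a ≥ √d, the solutions in Lemmas 2.4 and 2.5 put mass B_d(a, β) at (ξ, Y) = (a, a²), that is, at X = ae. □

At the mean, the minimization can be carried out. For 1 ≤ t < (1 + √3)/2, put

$$\omega=\sqrt{1+2t-2t^2},\qquad s=1+\frac{(d-1)t}{\omega}.$$

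**Corollary 2.9.** *Let d ≥ 2 and β ≥ d². Exactly one t in this interval satisfies*

$$\beta=\frac st\big(t^2-t+1+(d-1)\omega\big).\tag{2.11}$$

*If X has mean μ, covariance Σ ≻ 0 and Mardia kurtosis at most β, then for every w ≠ 0,*

$$\text{Prob}\{w^TX<w^T\mu\}\ge q_d(\beta):=\frac1{(1+t)s}.$$

*The bound is attained for all μ, Σ, w and β.*

*Proof.* We work with (2.1) for a = M₁ = 0, M₂ = 1, T = d and M₄ = β. The right side of (2.11) equals d² at t = 1 and tends to infinity at the other endpoint. So a solution exists.

Given any solution t, put v = √(s/t) and u = tv. This pair is admissible, with c = v²ω. The weights (2.7) are

$$q=\frac1{(1+t)s},\qquad r=1-\frac1s,\qquad p=tq.$$

We find rc = d − 1 and E[Y²] = K + rc² = β, so the distribution on (2.6) is feasible.

If t > 1, this distribution is optimal by Lemma 2.2. If t = 1, then β = d², and every feasible pair has Y = d and |ξ| ≤ √d. Optimality then follows from the inequality $\mathbf 1_{\{x<0\}}\ge x(x-\sqrt d)/(2d)$ on [−√d, √d].

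The optimal value is determined by β, and (1 + t)s is strictly increasing in t. Hence t is unique. □

For the extremal distribution,

$$q\cdot\mathsf E[\xi^4]=\frac{t^2-t+1}{t(1+t)}>2\sqrt3-3,$$

because this function of t decreases strictly to 2√3 − 3 at t = (1 + √3)/2. Any estimate E[ξ⁴] ≤ κ implied by the data must hold for this distribution. It must also have κ ≥ d, as the uniform distribution on the points ±√d eᵢ shows. For such κ, Corollary 2.9 of [4] gives the lower bound (2√3 − 3)/κ, which is therefore strictly smaller than q_d(β).

Finally, (2.11) gives βq_d(β) = (t² − t + 1 + (d − 1)ω)/(t(1 + t)), which tends to 2√3 − 3 as β → ∞. This proves the assertions made after (1.3).

## 3 Tight Bounds for General Moments and Unions of Half-Spaces

We now prescribe

$$\mathsf E[X]=m,\qquad \mathsf E[XX^T]=M,\qquad \mathsf E[\|X\|^4]\le M_4,\tag{3.1}$$

and assume only that some distribution satisfies these conditions.

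Let φ(x) = (1, x, ‖x‖²) ∈ ℝᵈ⁺², with coordinates numbered from 0 to d + 1. For vectors ℓ₁, …, ℓ_N in ℝᵈ⁺², define

$$A_j=\{x:\ell_j^T\varphi(x)\ge0\},\qquad A=A_1\cup\dots\cup A_N.$$

Closed half-spaces, closed balls and complements of open balls are all of the form A_j.

Let J be the symmetric matrix with $z^TJz=z_0z_{d+1}-\sum_{i=1}^dz_i^2$. Consider the rotated second order cone

$$\mathcal L=\{z:\ z^TJz\ge0,\ z_0\ge0,\ z_{d+1}\ge0\}.$$

Call z *null* if zᵀJz = 0. Every null vector lies in 𝓛 or in −𝓛. The null vectors in 𝓛 are the nonnegative multiples of the vectors φ(x) and of (0, …, 0, 1).

The next lemma is a form of the decomposition theorem of Sturm and Zhang [11]. We include a proof.

**Lemma 3.1.** *Let W ⪰ 0, tr(JW) = 0 and Wℓ ∈ 𝓛. Then W is a finite sum of matrices zzᵀ, where each z is a null vector in 𝓛 with ℓᵀz ≥ 0.*

*Proof.* If Wℓ = 0, put f = 0. Otherwise put $f=W\ell/\sqrt{\ell^TW\ell}$. In both cases f ∈ 𝓛 and ℓᵀf ≥ 0. The matrix W′ = W − ffᵀ is positive semidefinite by the Cauchy–Schwarz inequality, and W′ℓ = 0.

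Write W′ = BBᵀ, where B has k = d + 2 columns. Every symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to BᵀJB, we may assume that each column b of B satisfies

$$b^TJb=-f^TJf/k,\qquad \ell^Tb=0.$$

If f is null, so are the columns of B. We change their signs to place them in 𝓛, and the proof is complete.

Otherwise let f′ = f/√k. Then W is the sum of the matrices f′f′ᵀ + bbᵀ over the columns b. For each b, the quadratic t ↦ (f′ + tb)ᵀJ(f′ + tb) has roots t₁ < 0 < t₂ with t₁t₂ = −1. Therefore

$$f'f'^T+bb^T=\sum_{i=1}^2\frac{(f'+t_ib)(f'+t_ib)^T}{1+t_i^2}.$$

The quadratic is positive between its roots, so the first and last coordinates of f′ + tb stay positive there. Thus f′ + tᵢb is a null vector in 𝓛, and ℓᵀ(f′ + tᵢb) = ℓᵀf′ ≥ 0. □

**Theorem 3.2.** *If (3.1) is feasible, the maximum of Prob{X ∈ A} subject to (3.1) is attained and equals*

$$\begin{array}{rll}\max&\sum_{j=1}^N(W_j)_{00}\\[1mm] \text{s.t.}&W_j\succeq0,\quad \text{tr}(JW_j)=0,&j=0,\dots,N,\\[1mm] &W_j\ell_j\in\mathcal L,&j=1,\dots,N,\\[1mm] &\displaystyle\sum_{j=0}^NW_j=\begin{pmatrix}1&m^T&\text{tr}\,M\\ m&M&\eta\\ \text{tr}\,M&\eta^T&\tau\end{pmatrix},&\tau\le M_4,\end{array}\tag{3.2}$$

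*where the variables are W₀, …, W_N, η ∈ ℝᵈ and τ ∈ ℝ. If E[‖X‖²X] is also prescribed and the data remain feasible, the same holds with η fixed at that value.*

*Proof.* Let X satisfy (3.1). Partition A into measurable sets B_j ⊂ A_j, and let B₀ be the complement of A. Put

$$W_j=\mathsf E\big[\varphi(X)\varphi(X)^T\mathbf 1_{\{X\in B_j\}}\big].$$

For j ≥ 1, the vector W_jℓ_j is an average of nonnegative multiples of φ(X), so it lies in the closed convex cone 𝓛. The other constraints are immediate, and the objective value is Prob{X ∈ A}.

Conversely, the feasible set of (3.2) is compact, so there is an optimal solution. Decompose each W_j by Lemma 3.1, taking ℓ₀ = 0. Discard the terms coming from multiples of (0, …, 0, 1). This can only decrease τ, and it changes no other entry.

Every remaining term has the form λφ(x)φ(x)ᵀ with λ > 0. If the term comes from W_j with j ≥ 1, then x ∈ A_j. Place mass λ at x for each term. The result is a probability distribution satisfying (3.1), with E[‖X‖²X] = η. It gives A a probability at least equal to the value of (3.2). □

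By taking complements, Theorem 3.2 gives the tight *lower* bound on the probability of an open polyhedron. The *upper* bound for a polyhedron behaves differently, although with two moments it is easy to compute [8].

**Proposition 3.3.** *Given rational data m, M, M₄, it is NP-hard to decide whether the supremum of Prob{X ∈ [−1, 1]ᵈ} subject to (3.1) equals 1.*

*Proof.* Let m = 0 and M₄ = d², and let M have unit diagonal. The fourth moment bound makes the feasible distributions a tight family with uniformly integrable second moments. Since the cube is closed, the supremum equals 1 if and only if some feasible X lies in the cube almost surely.

Such an X has E[Xᵢ²] = 1 for all i, so it takes values in {−1, 1}ᵈ. Hence M lies in the convex hull of {xxᵀ : x ∈ {−1, 1}ᵈ}. Conversely, if M lies in this hull, multiplying the corresponding random sign vector by a fair sign produces such an X.

This hull is affinely equivalent to the correlation polytope, for which membership is NP-complete [10]. □

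## 4 Applications

Our first application is to a chance constraint that must hold for every distribution with the given moments. With mean and covariance alone, the exact safety factor at level ε is $\sqrt{(1-\epsilon)/\epsilon}$. A bound on Mardia's kurtosis reduces its order to $\epsilon^{-1/4}$, and the constraint remains a second order cone constraint.

**Theorem 4.1.** *Let Σ ≻ 0, w ≠ 0, β > d² and 0 < ε ≤ 1/2. Put ρ = (1 − ε)/ε. The inequality Prob{wᵀX ≥ z} ≤ ε holds for all X with mean μ, covariance Σ and Mardia kurtosis at most β if and only if*

$$z\ge w^T\mu+k\sqrt{w^T\Sigma w},\qquad\text{where}\quad k=\sqrt{\min\Big\{\rho,\ d+\sqrt{(\beta-d^2)\rho}\Big\}}.$$

*Proof.* By Corollary 2.8, we must find the values of a with B_d(a, β) ≤ ε. This function of a is nonincreasing. On [1/b, ∞) it is continuous and strictly decreasing, from b²/(1 + b²) > 1/2 to 0.

Solving B_d(k, β) = ε in the last two cases of (2.10) gives k² = ρ if ρ ≤ b², and $k^2=d+\sqrt{(\beta-d^2)\rho}$ otherwise. By the definition of b, the condition ρ ≤ b² is equivalent to $\rho\le d+\sqrt{(\beta-d^2)\rho}$. □

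Our second application uses the fact that a single number controls all directions.

**Theorem 4.2.** *Let U ⊂ ℝⁿ be a subspace of dimension d ≥ 2 that is orthogonal to (1, …, 1). Let Π be the orthogonal projector onto U, and put $\beta=n\sum_i\Pi_{ii}^2$. Every nonzero vector in U has at least n·q_d(β) positive entries, and at least as many as n·q_d(β) negative entries.*

*Proof.* Let the columns of B form an orthonormal basis of U. Let X be √n times a uniformly chosen row of B. Then E[X] = 0, E[XXᵀ] = I and E[‖X‖⁴] = β. A uniformly chosen entry of Bw is distributed as wᵀX/√n. Apply Corollary 2.9 to w and to −w. □

For example, let U be an eigenspace of dimension d ≥ 2 of a vertex-transitive graph on n vertices, and suppose that U is orthogonal to the constants. Then Πᵢᵢ = d/n and β = d². So every eigenvector in U is positive on at least n/(2d) vertices. Equality occurs for the eigenvalue 0 of the complete d-partite graph with parts of size two.
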